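\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Optimal Dimension-Free Rates for Relatively Smooth Convex Vector Optimization on Compact Sets: Kernels with H\"older Continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bregman gradient methods solve relatively smooth convex problems at the rate $\mathcal O(1/k)$. This rate is optimal for general kernels, whereas quadratic kernels allow $\mathcal O(1/k^2)$. We determine the rates in between. Consider convex vector optimization problems (VOPs) on a compact convex set, with a kernel whose Hessian is $\nu$-H\"older continuous, $0<\nu\le1$. We prove that the optimal dimension-free rate is $\Theta(L\Gamma/k^{1+\nu})$, where $L$ is the relative smoothness constant and $\Gamma$ is an affine-invariant H\"older norm of the Hessian. The rate is attained by a contracting Bregman gradient method that needs no knowledge of $\nu$ or $\Gamma$, no strong convexity of the kernel and no triangle scaling. The lower bound holds for randomized methods that know the kernel completely and query any local oracle at feasible points. Its instances have dimension $\exp(\mathcal O(k\log k))$. For every $\gamma\in(0,\nu)$, it persists under $\mu$-relative strong convexity until $k$ is of order $(L/\mu)^{1/(1+\gamma)}$. The results include the single-objective case.

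\medskip
\noindent\textbf{Keywords} Vector optimization $\cdot$ Bregman distance $\cdot$ Relative smoothness $\cdot$ Acceleration $\cdot$ Lower complexity bounds

\noindent\textbf{Mathematics Subject Classification} 65K05 $\cdot$ 90C25 $\cdot$ 90C29 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Fix a pointed closed convex cone $C\subset\mathbb R^m$ with non-empty interior, and write $y\preceq_C y'$ when $y'-y\in C$. We study the oracle complexity of the problem
\begin{equation}\tag{VOP}\label{VOP}
\min_{x\in\Omega}F(x),
\end{equation}
where $\Omega\subset\mathbb R^n$ is compact and convex with non-empty interior, and $F$ is a continuously differentiable $C$-convex map into $\mathbb R^m$. The choice $C=\mathbb R^m_+$ gives multiobjective optimization, and $m=1$ gives a single-objective optimization problem (SOP).

Descent methods that require no weights for the objectives go back to Fliege and Svaiter \cite{FS} and Gra\~na Drummond and Svaiter \cite{GS}. For multiobjective problems with Lipschitz gradients, Tanabe, Fukuda and Yamashita \cite{TFY} obtained the accelerated rate $\mathcal O(1/k^2)$. For SOPs, Lipschitz continuity of the gradient was relaxed in \cite{BBT,LFN} to smoothness relative to a convex kernel $\omega$. Chen, Tang and Yang \cite{CTY} carried this notion over to VOPs. For their interior Bregman gradient method they proved the rate $\mathcal O(1/k)$ in the convex case, and a linear rate governed by $L/\mu$ in the relatively strongly convex case.

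Whether such rates can be improved depends on the kernel. Dragomir et al.\ \cite{DTAB} showed that $\mathcal O(1/k)$ is optimal for a class of methods with oracle access to a general kernel. Aguirre and Ostrovskii \cite{AO} ruled out acceleration for the entropy on the simplex. Both obstructions use irregular kernels: those of \cite{DTAB} approach a nonsmooth limit, and the entropy has an unbounded Hessian. On the positive side, Hanzely, Richt\'arik and Xiao \cite{HRX} obtained acceleration under a triangle scaling inequality. For general twice differentiable kernels, their $\mathcal O(1/k^2)$ estimate contains gain factors that are known only after the run. The accelerated estimates of \cite{HXBBM,YTT,Sc} also depend on further geometric quantities, such as gains or a modulus of strong convexity of the kernel.

This leaves a basic question open. If the kernel is regular, does acceleration follow, and how much regularity is needed for a given rate? We answer it for kernels with a $\nu$-H\"older continuous Hessian on $\Omega$, $0<\nu\le1$. Regularity is measured by an affine-invariant constant $\Gamma$ (Definition \ref{dG}), and accuracy by a merit function $u_0$ for weak efficiency. The contributions are as follows.
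\begin{itemize}
\item We give a contracting Bregman gradient method with $u_0(x^k)\le 32L\Gamma/k^{1+\nu}$ for every ordering cone (Theorem \ref{tU}). The objective need not be twice differentiable, and the Hessian of the kernel may be singular.
\item We prove a matching dimension-free lower bound $c_\nu L\Gamma/k^{1+\nu}$ (Theorem \ref{tL}). This is the main result. It covers all randomized methods that query a local oracle in $\Omega$, with unlimited access to the kernel. The hard instances have dimension $\exp(\mathcal O(k\log k))$.
\item It follows that a bound on the Hessian of the kernel alone gives no dimension-free polynomial improvement on $\mathcal O(1/k)$, even among $\mathcal C^\infty$ kernels.
\item For every $\gamma\in(0,\nu)$, the lower bound persists for relatively strongly convex problems while $k^{1+\gamma}\le c_{\nu,\gamma}L/\mu$. Thus the dimension-free complexity of reaching accuracy $\varepsilon$ is $\min\{(L\Gamma/\varepsilon)^{1/(1+\nu)},\,L/\mu\}$, up to a logarithm and an arbitrarily small power of $L/\mu$ in the second term (Theorem \ref{tM}).
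\end{itemize}

To our knowledge these results are new already for SOPs, except that the lower bound for $\nu=1$, $\mu=0$ is classical and holds with a quadratic kernel \cite{NY,WS}. The method combines the subproblem of \cite{TFY} with Nesterov's extrapolation, in the form used in \cite{AT}, and with the domain contraction of Doikov and Nesterov \cite{DN}. The affine-invariant rate $\mathcal O(1/k^2)$ of \cite{DN} uses Hessians of the objective and third-order regularity of the objective. Here that regularity is required only of the kernel.

The hard objectives are smoothed relatives of Nemirovski's maximum function \cite{NY}, and they are hidden by a standard randomization argument, cf.\ \cite{WS}. Lower bounds for smoothness in a norm \cite{GN} do not suffice for our purpose, because \emph{one} known kernel must dominate the curvature of \emph{all} hard objectives while remaining regular. The construction of such a kernel is the main new step.

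Sect.~2 fixes the setting. Sect.~3 presents the method and its rates. Sect.~4 proves the lower bound and deduces the optimal rates, and Sect.~5 concludes.

\section{Preliminaries}

\subsection{Notations}
\begin{itemize}
\item $e$ is a fixed vector in $\mathrm{int}(C)$, and $C^*$ is the positive polar cone of $C$.
\item $G=\{c^*\in C^*:\langle c^*,e\rangle=1\}$, which is compact and convex.
\item $\varphi(y)=\max_{c^*\in G}\langle c^*,y\rangle$. It is monotone for $\preceq_C$, and $\varphi(y+te)=\varphi(y)+t$.
\item $\|\cdot\|_\Omega$ is the norm with unit ball $\Omega-\Omega$.
\item $\|Q\|_\Omega=\max_{d\in\Omega-\Omega}|Q[d,d]|$ for a symmetric bilinear form $Q$.
\item $s_+=\max\{s,0\}$.
\end{itemize}

\subsection{Vector optimization}
A point $x\in\Omega$ is \emph{weakly efficient} for \eqref{VOP} if no $u\in\Omega$ satisfies $F(x)-F(u)\in\mathrm{int}(C)$. We use the merit function
\[
u_0(x)=\max_{u\in\Omega}\min_{c^*\in G}\langle c^*,F(x)-F(u)\rangle .
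\]
It is the largest $t$ such that $F(u)\preceq_C F(x)-te$ for some $u\in\Omega$. Hence it is non-negative and vanishes exactly at the weakly efficient points. If $F=fe$ for a scalar function $f$, then $u_0=f-\min_\Omega f$. In \cite{CTY} the multipliers are normalized by the Euclidean norm, which changes $u_0$ by at most a factor depending on $C$ and $e$.

\subsection{Relative smoothness and regularity of the kernel}
A \emph{kernel} is a function $\omega$ that is $\mathcal C^2$ near $\Omega$ and convex on $\Omega$. Its Bregman distance is
\begin{equation}\label{eD}
D_\omega(x+d,x)=\omega(x+d)-\omega(x)-\langle\nabla\omega(x),d\rangle=\int_0^1(1-s)\nabla^2\omega(x+sd)[d,d]\,ds .
\end{equation}

\begin{defi}[cf.\ \cite{CTY}]
Let $0\le\mu<L$. The class $\mathcal F_{\mu,L}(\omega)$ consists of the maps $F$ that are $\mathcal C^1$ near $\Omega$ and satisfy
\[
\mu D_\omega(y,x)e\preceq_C F(y)-F(x)-JF(x)(y-x)\preceq_C LD_\omega(y,x)e\qquad\forall x,y\in\Omega .
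\]
\end{defi}
These are the $(L,C,e)$-smooth and $(\mu,C,e)$-strongly convex maps relative to $\omega$. For $\mu=0$, the left inequality is $C$-convexity.

\begin{defi}\label{dG}
For $0<\nu\le1$, let $\Gamma_\nu(\omega)$ be the least $\Gamma$ such that
\[
\|\nabla^2\omega(x)\|_\Omega\le\Gamma,\qquad \|\nabla^2\omega(x)-\nabla^2\omega(y)\|_\Omega\le\Gamma\|x-y\|_\Omega^\nu\qquad\forall x,y\in\Omega .
\]
\end{defi}

\begin{rem}
The constant $\Gamma_\nu(\omega)$ is invariant under affine changes of variables. For example, let $\omega(x)=\frac1q\sum_{i=1}^q h(\langle a_i,x\rangle)$, where $h$ is convex and $|\langle a_i,x\rangle|\le1$ on $\Omega$. If the supremum and the $\nu$-H\"older constant of $h''$ on $[-1,1]$ are at most $1$, then $\Gamma_\nu(\omega)\le8$ for all $n$ and $q$, even if $h''$ has zeros. Kernels that are singular at the boundary of $\Omega$, such as the Legendre kernels of interior methods, are not covered. Accordingly, the constraint remains in our subproblem.
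\end{rem}

\section{Contracting Bregman Gradient Method for VOPs}

Each iteration takes one Bregman step from an extrapolated point, inside a shrunken copy of the feasible set.

\begin{algo}\label{A}
Choose $x^0=z^0\in\Omega$ and numbers $\theta_k\in(0,1]$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $y^k=(1-\theta_k)x^k+\theta_kz^k$, $\Omega_k=(1-\theta_k)x^k+\theta_k\Omega$ and $\hat F_k(x)=F(y^k)+JF(y^k)(x-y^k)$.
\item Choose $x^{k+1}\in\arg\min_{x\in\Omega_k}\big\{\varphi\big(\hat F_k(x)-F(x^k)\big)+LD_\omega(x,y^k)\big\}$.
\item Put $z^{k+1}=x^k+(x^{k+1}-x^k)/\theta_k$.
\end{enumerate}
\end{algo}

All the points $x^k,y^k,z^k$ lie in $\Omega$. If $\theta_k\equiv1$, they coincide and the step has the form studied in \cite{CTY}. For a fixed $u\in\Omega$, write
\[
\sigma_k=\min_{c^*\in G}\langle c^*,F(x^k)-F(u)\rangle,\qquad u^k=(1-\theta_k)x^k+\theta_ku\in\Omega_k .
\]

\begin{lem}[Fundamental inequality]\label{lF}
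If $F\in\mathcal F_{\mu,L}(\omega)$, then
\[
\sigma_{k+1}\le(1-\theta_k)\sigma_k+L\big(D_\omega(u^k,y^k)-D_\omega(u^k,x^{k+1})\big)-\mu\theta_kD_\omega(u,y^k).
\]
\end{lem}
\begin{proof}
By the minimax theorem on $\Omega_k\times G$, there is $c^k\in G$ that attains $\varphi(\hat F_k(x^{k+1})-F(x^k))$ and for which $x^{k+1}$ minimizes $\langle c^k,\hat F_k(\cdot)\rangle+LD_\omega(\cdot,y^k)$ on $\Omega_k$. Denote this minimum by $m_k$. The first-order optimality condition and the three points identity give
\begin{equation}\label{e3p}
m_k-\langle c^k,\hat F_k(u^k)\rangle\le L\big(D_\omega(u^k,y^k)-D_\omega(u^k,x^{k+1})\big).
\end{equation}
Relative smoothness gives $F(x^{k+1})\preceq_C\hat F_k(x^{k+1})+LD_\omega(x^{k+1},y^k)e$. Combining this with the lower estimates of $F(x^k)$ and $F(u)$ at $y^k$, we obtain
\begin{align*}
\sigma_{k+1}-\sigma_k&\le\varphi\big(F(x^{k+1})-F(x^k)\big)\le m_k-\langle c^k,F(x^k)\rangle\le m_k-\langle c^k,\hat F_k(x^k)\rangle,\\
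\sigma_{k+1}&\le\langle c^k,F(x^{k+1})-F(u)\rangle\le m_k-\langle c^k,\hat F_k(u)\rangle-\mu D_\omega(u,y^k).
\end{align*}
Add these with weights $1-\theta_k$ and $\theta_k$, use that $\hat F_k$ is affine, and apply \eqref{e3p}.
\end{proof}

\begin{theo}\label{tU}
Let $0<\nu\le1$, $\Gamma_\nu(\omega)\le\Gamma$ and $F\in\mathcal F_{\mu,L}(\omega)$. For all $k\ge1$, the iterates of Algorithm \ref{A} satisfy:
\begin{itemize}
\item[(i)] if $\theta_j=3/(j+3)$ for all $j$, then $u_0(x^k)\le32L\Gamma/k^{1+\nu}$;
\item[(ii)] if $\theta_j=1$ for all $j$, then $u_0(x^k)\le\frac12L\Gamma(1-\mu/L)^k$.
\end{itemize}
\end{theo}
\begin{proof}
It suffices to bound $\sigma_k$ for each $u\in\Omega$.

(i) Put $B_j=D_\omega(u^j,y^j)/\theta_j^2$ and $B_j'=D_\omega(u^j,x^{j+1})/\theta_j^2$. Since $u^j-y^j=\theta_j(u-z^j)$, \eqref{eD} gives $0\le B_j\le\Gamma/2$. With $d=u-z^{j+1}$ we have $u^j-x^{j+1}=\theta_jd$ and $u^{j+1}-y^{j+1}=\theta_{j+1}d$. Hence
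\[
B_{j+1}-B_j'=\int_0^1(1-s)\big(\nabla^2\omega(y^{j+1}+s\theta_{j+1}d)-\nabla^2\omega(x^{j+1}+s\theta_jd)\big)[d,d]\,ds .
\]
The first argument equals $x^{j+1}+\theta_{j+1}(z^{j+1}+sd-x^{j+1})$, where $z^{j+1}+sd\in\Omega$. So both arguments are within $\theta_j$ of $x^{j+1}$ in $\|\cdot\|_\Omega$, and $B_{j+1}-B_j'\le\frac12\Gamma(2\theta_j)^\nu\le\Gamma\theta_j^\nu$.

Let $A_j=j(j+1)(j+2)$, so that $(1-\theta_j)A_{j+1}=A_j$. The numbers $\rho_j=A_{j+1}\theta_j^2=9\big(j+\frac2{j+3}\big)$ are increasing and at most $9(j+1)$. Multiplying Lemma \ref{lF} by $A_{j+1}$ and summing gives
\[
A_k\sigma_k\le L\sum_{j<k}\rho_j(B_j-B_{j+1})+L\Gamma\sum_{j<k}\rho_j\theta_j^\nu\le\tfrac12L\Gamma\rho_{k-1}+27L\Gamma k^{2-\nu}\le32L\Gamma k^{2-\nu},
\]
where the first sum was estimated by summation by parts. Finally, $A_k\ge k^3$.

(ii) The subproblem has value $0$ at $x=x^j$, so $\varphi(F(x^{j+1})-F(x^j))\le0$ and $\{\sigma_j\}$ is non-increasing. We may assume $\sigma_k>0$. Then Lemma \ref{lF} gives
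\[
0<\sigma_{j+1}\le(L-\mu)D_\omega(u,x^j)-LD_\omega(u,x^{j+1})\qquad(j<k).
\]
Thus $\sigma_k\le L(1-\mu/L)^kD_\omega(u,x^0)$, and $D_\omega(u,x^0)\le\Gamma/2$.
\end{proof}

Assertion (ii) is the linear convergence argument of \cite{LFN,CTY}, restated for $u_0$. We include it for comparison with the lower bound.

\section{Lower Complexity Bounds for VOPs}

A \emph{method with $k$ oracle calls} knows $\Omega,\omega,C,e,\mu,L$ and may use randomness and unlimited computation. It adaptively queries $k$ points of $\Omega$ and then outputs a point $\hat x\in\Omega$. At each query it receives the germ of $F$ at that point. In particular, it receives the value and all derivatives that exist.

\subsection{A family of hard objectives}

Let $K\ge2$ be an integer and $\delta=1/K$. Take the rooted tree of depth $K$ in which every non-leaf has $K^2$ children. Below, \emph{nodes} exclude the root, $|v|\in\{1,\dots,K\}$ is the depth of $v$, and $w\le v$ means that $w$ is $v$ or an ancestor of $v$. A \emph{path} $\pi=(\pi_1,\dots,\pi_K)$ runs from depth $1$ to a leaf.

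Index the coordinates of $\mathbb R^n$ by the $n=K^{2K}$ leaves, and let
\[
\Omega=\{x\in\mathbb R^n_+:\|x\|_1\le1\},\qquad\text{so that}\quad\|d\|_\Omega\le\|d\|_1\le2\|d\|_\Omega .
\]
For $x\in\mathbb R^n$, let $x_v$ be the sum of its coordinates over the leaves below or equal to $v$. If $x\in\Omega$ and $w\le v$, then $0\le x_v\le x_w\le1$. For $x\in\Omega$, $d\in\mathbb R^n$ and weights $W_v\ge0$, expanding over the leaves gives
\begin{equation}\label{eflow}
\sum_{v\ge w}x_vW_v\le x_w\max_{\pi\ni w}\sum_{v\in\pi,\ v\ge w}W_v,\qquad
\sum_v|d_v|W_v\le\|d\|_1\max_\pi\sum_{v\in\pi}W_v .
\end{equation}

For a path $\pi$, put $y_j=x_{\pi_j}+\delta$. On the open set where all $y_j>0$, which contains $\Omega$, define
\begin{equation}\label{ef}
f_\pi^J(x)=\min_{t\in\mathbb R}\Big\{-t+\sum_{j=1}^J\frac{(t-j\delta-y_j)_+^2}{2y_j}\Big\}\quad(1\le J\le K),\qquad f_\pi=f_\pi^K .
\end{equation}
The curvature of $f_\pi$ is confined to nodes of the following kind.

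\begin{defi}
A node $v$ is \emph{steep} at $x\in\Omega$ if $x_w+\delta\ge\frac12(|v|-|w|+1)\delta$ for all $w\le v$.
\end{defi}

\begin{lem}\label{lH}
The function $f_\pi$ is convex and $\mathcal C^1$, and the following hold.
\begin{itemize}
\item[(i)] $\min_\Omega f_\pi\le-1$.
\item[(ii)] If $x\in\Omega$, $j\le K-2$ and $x_{\pi_j}<\delta$, then $f_\pi(x)\ge-(j+4)\delta$, and $f_\pi=f_\pi^{j+2}$ near $x$.
\item[(iii)] The function $\omega-f_\pi$ is convex on $\Omega$ for every kernel $\omega$ such that
\begin{equation}\label{edom}
\nabla^2\omega(x)[d,d]\ge4\sum_{v\text{ steep at }x}\frac{d_v^2}{x_v+\delta}\qquad\forall x\in\Omega,\ d\in\mathbb R^n .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
The function $(s,y)\mapsto(s-y)_+^2/(2y)$ is the perspective of $\frac12(s-1)_+^2$. So the expression in \eqref{ef} is jointly convex and $\mathcal C^1$, and it is coercive in $t$. Hence $f_\pi^J$ is convex. Freezing a minimizer $t$ gives a differentiable majorant that touches $f_\pi^J$ at $x$, so $f_\pi^J$ is differentiable and therefore $\mathcal C^1$. A minimizer satisfies $\sum_{j\le J}(t-j\delta-y_j)_+/y_j=1$, which implies
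\begin{equation}\label{et}
t\le j\delta+2y_j\qquad(1\le j\le J).
\end{equation}

(i) Take for $x$ the unit vector of the leaf $\pi_K$, and $t=1$.

(ii) By \eqref{et}, $f_\pi(x)\ge-t\ge-(j+4)\delta$. For $l\ge j+3$ we have $j\delta+2y_j<(j+4)\delta\le l\delta+y_l$ at $x$, so $j\delta+2y_j<l\delta+y_l$ near $x$. There, by \eqref{et}, the terms with $l\ge j+3$ vanish at the minimizer for $f_\pi^{j+2}$. As these terms are non-negative, the two minima agree.

(iii) Fix $x\in\Omega$ and its minimizer $t$. The second derivative of $y\mapsto(s-y)_+^2/(2y)$ is $s^2/y^3$ for $y<s$ and $0$ for $y>s$. The majorant with $t$ frozen and \eqref{et} therefore give
\[
\limsup_{h\to0}\frac{f_\pi(x+hd)+f_\pi(x-hd)-2f_\pi(x)}{h^2}\le\sum_{j:\ y_j\le t-j\delta}\frac{4d_{\pi_j}^2}{y_j}.
\]
If $y_j\le t-j\delta$ and $l\le j$, then \eqref{et} gives $2y_l\ge t-l\delta\ge(j-l+1)\delta$. So every node in the last sum is steep. By \eqref{edom}, along any segment in $\Omega$ the continuous function $\omega-f_\pi$ has a non-negative lower second symmetric derivative. It is convex by Schwarz's classical criterion.
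\end{proof}

\subsection{A regular kernel for the whole family}

The kernel $4\sum_v(x_v+\delta)\log(x_v+\delta)$ satisfies \eqref{edom}. However, its Hessian at the origin has norm of order $K^2$, so it cannot give a lower bound better than $1/k^2$. We shall switch off the curvature at nodes that have too many ancestors of small mass. Switching off destroys convexity. We therefore do it one scale at a time, and let the coarser scales absorb the negative curvature created at each scale.

Fix $0<\gamma<\nu\le1$ and put $\beta=\gamma/2$. Let $b\ge3$ be a number depending only on $\gamma$, to be chosen in Proposition \ref{pK}. Put $\Lambda=\log(1+2b)$ and $r_i=\delta b^i$, and let $I$ be the least index with $r_I\ge1$. Then $b^I<bK$.

Fix once and for all a $\mathcal C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
\eta(s)=(s+1/b)\log(1+bs)-s,\qquad g=\eta\chi,\qquad g_i(s)=r_{i+1}\,g(s/r_{i+1}).
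\]
Then $g_i(0)=g_i'(0)=0$, and $g_i$ vanishes on $[2r_{i+1},\infty)$. For $0\le s\le2r_{i+1}$ and an absolute constant $c_0$,
\begin{equation}\label{eg}
0\le g_i(s)\le\Lambda s,\qquad g_i'(s)^2(s+r_i)\le c_0\Lambda^2s,\qquad g_i''(s)\ge\frac1{s+r_i}-\frac{c_0\Lambda}{s+r_{i+1}} .
\end{equation}
Indeed, by scaling it suffices to check the corresponding inequalities for $g$ on $[0,2]$, where $\eta'(s)=\log(1+bs)\le\Lambda$ and $\eta''(s)=1/(s+1/b)$. The first is immediate. For the second, use $0\le g'(s)\le bs$ when $s\le1/b$, and $|g'|=\mathcal O(\Lambda)$ otherwise. For the third, use $g=\eta$ on $[0,1]$ and $|g''|=\mathcal O(\Lambda)$ on $[1,2]$.

For $0\le i\le I$, put
\[
a_i(s)=2^{-i}\Big(\frac{\delta}{s+r_{i+1}}\Big)^{1+\beta},\qquad T_{i,v}(x)=\sum_{w\le v}a_i(x_w).
\]
On $[0,\infty)$ the function $a_i$ is decreasing and at most $1$. On $\Omega$ we have $T_{i+1,v}\le T_{i,v}/2$. The building blocks of the kernel are
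\[
P_i(x)=\sum_v\exp(-T_{i,v}(x))\,g_i(x_v)\quad(0\le i<I),\qquad P_I(x)=\tfrac12\sum_vx_v^2 .
\]
They are $\mathcal C^\infty$ near $\Omega$. For $x\in\Omega$ and $d\in\mathbb R^n$, define
\[
Q_i=\sum_{v:\ x_v\le2r_{i+1}}\exp(-T_{i,v})\frac{d_v^2}{x_v+r_i}\quad(0\le i<I),\qquad Q_I=\sum_vd_v^2 .
\]
These forms satisfy
\begin{equation}\label{ecover}
\sum_v\exp(-T_{i,v})\frac{d_v^2}{x_v+r_i}\le2\sum_{l=i}^IQ_l\qquad(0\le i\le I).
\end{equation}
For $i=I$ this follows from $r_I\ge1$. For $i<I$, assign to $v$ the least $l\in\{i,\dots,I-1\}$ with $x_v\le2r_{l+1}$. Either $l=i$ or $x_v>2r_l$, so $x_v+r_l\le2(x_v+r_i)$. Since also $T_{l,v}\le T_{i,v}$, the term of $v$ on the left is at most twice its term in $Q_l$.

\begin{lem}[One scale]\label{lS}
There are an absolute constant $c_1>0$ and a constant $M_b$, depending only on $b$, such that for $0\le i<I$ and $x\in\Omega$:
\begin{itemize}
\item[(i)] $\nabla^2P_i(x)[d,d]\ge\frac12Q_i-c_1\Lambda^2\sum_{l>i}Q_l$ for all $d\in\mathbb R^n$;
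\item[(ii)] if $\|d\|_1\le1$, then
\[
|\nabla^2P_i(x)[d,d]|\le M_bK(2b^\beta)^i,\qquad|\nabla^3P_i(x)[d,d,d]|\le M_bK^2(2b^{\beta-1})^i .
\]
\end{itemize}
\end{lem}
\begin{proof}
Write $r=r_i$, $R=r_{i+1}$, $T_v=T_{i,v}(x)$, $\alpha_w=a_i(x_w)$ and $\underline\alpha=a_i(2R)$. Only nodes in $V=\{v:x_v\le2R\}$ contribute to the derivatives of $P_i$ at $x$. Dots denote derivatives along $d$. Put
\[
\xi_w=\frac{d_w}{x_w+R},\qquad S_v=\sum_{w\le v}\alpha_w\xi_w^2,\qquad Z=\sum_{v\in V}\exp(-T_v/2)\,x_vS_v .
\]
Differentiating $a_i$ and using $\beta\le1$ and the Cauchy--Schwarz inequality, we find
\begin{equation}\label{eT}
|\dot T_v|\le2\sum_{w\le v}\alpha_w|\xi_w|,\quad\dot T_v^2\le4T_vS_v,\quad0\le\ddot T_v\le6S_v,\quad|\dddot T_v|\le24\sum_{w\le v}\alpha_w|\xi_w|^3 .
\end{equation}

We first estimate $Z$. Fix a node $w$ and a path through it, and let $\alpha=\max\{\alpha_w,\underline\alpha\}\le1$. Every $v\in V$ on this path with $v\ge w$ has $\alpha_v\ge\alpha$. Numbering these nodes $j=0,1,\dots$ by depth, we get $T_v\ge T_w+j\alpha$. Since $\sum_{j\ge0}\exp(-j\alpha/2)\le3/\alpha$, the first inequality in \eqref{eflow} gives
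\[
\sum_{v\in V,\ v\ge w}x_v\exp(-T_v/2)\le\frac{3x_w\exp(-T_w/2)}{\max\{\alpha_w,\underline\alpha\}} .
\]
Exchanging the two sums in $Z$ and using $x_w\xi_w^2\le d_w^2/(x_w+R)$, we obtain
\begin{equation}\label{eZ}
Z\le3\sum_w\min\Big\{1,\frac{\alpha_w}{\underline\alpha}\Big\}\exp(-T_w/2)\frac{d_w^2}{x_w+R}.
\end{equation}

(i) With $g_i$ and its derivatives evaluated at $x_v$, the contribution of $v\in V$ to $\nabla^2P_i(x)[d,d]$ is
\begin{equation}\label{e2}
\exp(-T_v)\big(g_i''d_v^2-2\dot T_vg_i'd_v+(\dot T_v^2-\ddot T_v)g_i\big).
\end{equation}
By Young's inequality, \eqref{eg} and \eqref{eT},
\begin{equation}\label{ecross}
2|\dot T_vg_i'd_v|\le\frac{d_v^2}{2(x_v+r)}+8c_0\Lambda^2T_vx_vS_v,\qquad\ddot T_vg_i\le6\Lambda x_vS_v .
\end{equation}
Insert these bounds and the last inequality of \eqref{eg} into \eqref{e2}. Since $(1+T)\exp(-T)\le2\exp(-T/2)$ for $T\ge0$, summation over $V$ gives, with an absolute constant $c_2$,
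\[
\nabla^2P_i(x)[d,d]\ge\tfrac12Q_i-c_2\Lambda^2(E+Z),\qquad E=\sum_v\exp(-T_v/2)\frac{d_v^2}{x_v+R}.
\]
By \eqref{eZ}, $Z\le3E$. By $T_{i+1,v}\le T_v/2$ and \eqref{ecover}, $E\le2\sum_{l>i}Q_l$. This proves (i) with $c_1=8c_2$.

(ii) In this part, $\lesssim$ hides constants depending only on $b$. By scaling and $g'(0)=0$, for $s\ge0$ we have
\[
|g_i(s)|\lesssim s,\qquad|g_i'(s)|\lesssim s/R,\qquad|g_i''(s)|\lesssim1/R,\qquad|g_i'''(s)|\lesssim1/R^2 .
\]
Put $U_v=\exp(-T_v/2)\,(d_v^2/R+x_vS_v)$. By \eqref{eT}, \eqref{ecross} and $r=R/b$, the absolute value of \eqref{e2} is $\lesssim U_v$. The contribution of $v$ to the third derivative is
\[
\exp(-T_v)\Big(g_i'''d_v^3-3\dot T_vg_i''d_v^2+3(\dot T_v^2-\ddot T_v)g_i'd_v-(\dot T_v^3-3\dot T_v\ddot T_v+\dddot T_v)g_i\Big).
\]
As $\|d\|_1\le1$, we have $|d_v|\le1$ and $|\xi_w|\le1/R$. Hence $|\dot T_v|\le2T_v/R$ and $|\dddot T_v|\le24S_v/R$. In absolute value, the first two terms in the bracket are $\lesssim(1+T_v)d_v^2/R^2$, and the last two are $\lesssim(1+T_v)^2x_vS_v/R$. So this contribution is $\lesssim U_v/R$ in absolute value.

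It remains to sum the $U_v$. Along any path the increments of $T_w$ are the $\alpha_w$, so
\[
\sum_{w\in\pi}\alpha_w\exp(-T_w/2)\le\int_0^\infty\exp(-s/2)\,ds=2 .
\]
By $d_w^2\le|d_w|$ and the second inequality in \eqref{eflow}, it follows that $\sum_w\alpha_w\exp(-T_w/2)d_w^2\le2$. Using $\alpha_v\ge\underline\alpha$ on $V$ and \eqref{eZ}, we conclude that
\[
\sum_{v\in V}U_v\le\frac2{\underline\alpha R}+\frac6{\underline\alpha R}=\frac{8\cdot2^i(3b^{i+1})^{1+\beta}}{\delta b^{i+1}}\lesssim K(2b^\beta)^i .
\]
Together with $1/R\le Kb^{-i}$, this proves (ii).
\end{proof}

The loss in (i) is only logarithmic in the ratio $b$ of consecutive scales, while the H\"older estimate that follows from (ii) gains a power of $b$ per scale. This allows us to sum the scales with no loss in $K$.

\begin{prop}\label{pK}
Let $0<\gamma<\nu\le1$. There is $M=M(\nu,\gamma)\ge1$ such that, for every $K\ge2$, some $\mathcal C^\infty$ kernel $\bar\omega$ with positive definite Hessian on $\Omega$ satisfies \eqref{edom} and
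\[
\Gamma_\nu(\bar\omega)\le MK^{1+\nu},\qquad0\le\bar\omega\le MK^{1+\gamma}\quad\text{on }\Omega .
\]
\end{prop}
\begin{proof}
Put $H=1+4c_1\Lambda^2$. Since $c_1$ is absolute, we can fix $b=b(\gamma)$ so large that $2H\le b^\beta$. Let $P=\sum_{i=0}^IH^iP_i$. By Lemma \ref{lS}(i) and $\sum_{i<l}H^i\le H^l/(H-1)$,
\[
\nabla^2P(x)[d,d]\ge\sum_{l=0}^I\Big(\frac12-\frac{c_1\Lambda^2}{H-1}\Big)H^lQ_l\ge\frac14\sum_{l=0}^IQ_l .
\]
The Hessian is positive definite because $Q_I\ge\|d\|_2^2$. If $v$ is steep at $x$, then
\[
T_{0,v}(x)\le\tau:=\sum_{j\ge1}(2/j)^{1+\beta}<\infty .
\]
Hence, by \eqref{ecover} with $i=0$, the kernel $\bar\omega=32\exp(\tau)P$ satisfies \eqref{edom}.

From now on, $\lesssim$ hides constants depending only on $\nu$ and $\gamma$. We have $2Hb^\beta\le b^\gamma$. The Hessian of $P_I$ is constant, and its norm is $\lesssim K$ by \eqref{eflow}. Lemma \ref{lS}(ii) therefore gives
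\[
\|\nabla^2\bar\omega(x)\|_\Omega\lesssim K\sum_{i=0}^Ib^{\gamma i}\lesssim K^{1+\gamma}\le K^{1+\nu}.
\]
As $\bar\omega(0)=0$ and $\nabla\bar\omega(0)=0$, \eqref{eD} yields $0\le\bar\omega\lesssim K^{1+\gamma}$ on $\Omega$. By polarization, the bound on $\nabla^3P_i$ extends to three different directions, up to an absolute factor. So for $i<I$ and $x,y\in\Omega$,
\[
H^i\|\nabla^2P_i(x)-\nabla^2P_i(y)\|_\Omega\lesssim Kb^{\gamma i}\min\{1,Kb^{-i}\|x-y\|_\Omega\}\le K^{1+\nu}b^{(\gamma-\nu)i}\|x-y\|_\Omega^\nu .
\]
Summing this geometric series completes the proof.
\end{proof}

\subsection{Optimal rates}

\begin{theo}\label{tL}
Let $0<\gamma<\nu\le1$. There is $c=c(\nu,\gamma)\in(0,1)$ with the following property. For every $k\ge1$ and $\Gamma>0$, there are a simplex $\Omega$ of dimension $(16k)^{32k}$ and a $\mathcal C^\infty$ kernel $\omega$, with positive definite Hessian and $\Gamma_\nu(\omega)\le\Gamma$, such that for all $(C,e)$, all $L>0$ and $0\le\mu\le cL/k^{1+\gamma}$, and every method with $k$ oracle calls, some $F\in\mathcal F_{\mu,L}(\omega)$ satisfies
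\[
\mathbb E\,u_0(\hat x)\ge\frac{cL\Gamma}{k^{1+\nu}} .
\]
\end{theo}
\begin{proof}
Take $K=16k$, and $\bar\omega$ and $M$ from Proposition \ref{pK}. Put $c=1/(4096M)$ and
\[
\lambda=\frac{\Gamma}{MK^{1+\nu}},\qquad\omega=\lambda\bar\omega,\qquad F_\pi=\lambda\Big(\frac L2f_\pi+\mu\bar\omega\Big)e .
\]
Then $\Gamma_\nu(\omega)\le\Gamma$ and $\mu MK^{1+\gamma}\le L/8$. In particular $\mu\le L/2$, so Lemma \ref{lH} shows that $F_\pi\in\mathcal F_{\mu,L}(\omega)$ for every path $\pi$.

Fix the internal randomness of the method and draw $\pi$ uniformly. Consider an auxiliary run in which the $i$th query is answered with $f_\pi^{3i}$ in place of $f_\pi$. (If the answers become inconsistent with the class, continue by an arbitrary fixed rule.) Call the queries of this run $q^1,\dots,q^k$ and its output $q^{k+1}$.

The point $q^i$ depends only on $\pi_1,\dots,\pi_{3i-3}$. Given these nodes, $\pi_{3i-2}$ is uniform among $K^2$ siblings. At most $K$ of the siblings $v$ have $q^i_v\ge\delta$, because $q^i\in\Omega$. Thus, with probability at least $1-(k+1)/K\ge7/8$,
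\[
q^i_{\pi_{3i-2}}<\delta\qquad(1\le i\le k+1).
\]
On this event, Lemma \ref{lH}(ii) shows that all answers in the auxiliary run are the true answers for $F_\pi$. By induction the true run is the same, so $\hat x=q^{k+1}$ and $f_\pi(\hat x)\ge-(3k+5)/K\ge-1/2$. Lemma \ref{lH}(i) and the bounds on $\bar\omega$ then give
\[
u_0(\hat x)\ge\lambda\Big(\frac L4-\mu MK^{1+\gamma}\Big)\ge\frac{\lambda L}8 .
\]
Averaging over $\pi$ and the internal randomness, we find a path for which
\[
\mathbb E\,u_0(\hat x)\ge\frac{\lambda L}{16}\ge\frac{cL\Gamma}{k^{1+\nu}}.\qedhere
\]
\end{proof}

Fix $(C,e)$, $\nu\in(0,1]$, $\Gamma>0$ and $0\le\mu<L$, and put $\kappa=L/\mu\in(1,\infty]$. The dimension-free minimax error is
\[
\mathcal R_k=\sup_{n,\ \Omega,\ \omega:\ \Gamma_\nu(\omega)\le\Gamma}\ \ \inf_{\text{methods with $k$ calls}}\ \ \sup_{F\in\mathcal F_{\mu,L}(\omega)}\mathbb E\,u_0(\hat x).
\]

\begin{theo}\label{tM}
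Let $0<\gamma<\nu\le1$, and let $c$ be as in Theorem \ref{tL}.
\begin{itemize}
\item[(i)] If $k^{1+\gamma}\le c\kappa$, and in particular for all $k\ge1$ when $\mu=0$, then
\[
\frac{cL\Gamma}{k^{1+\nu}}\le\mathcal R_k\le\frac{128L\Gamma}{k^{1+\nu}} .
\]
\item[(ii)] For $0<\varepsilon\le L\Gamma/2$, the least $k\ge1$ with $\mathcal R_k\le\varepsilon$ satisfies
\[
c\min\Big\{\Big(\frac{L\Gamma}\varepsilon\Big)^{\frac1{1+\nu}},\ \kappa^{\frac1{1+\gamma}}\Big\}\le k\le1+\min\Big\{\Big(\frac{128L\Gamma}\varepsilon\Big)^{\frac1{1+\nu}},\ \kappa\log\frac{L\Gamma}\varepsilon\Big\}.
\]
\item[(iii)] There are no constants $A,B,p>0$ and $q\in(0,1)$ such that $\mathcal R_k\le A\kappa^pL\Gamma\exp(-Bk/\kappa^q)$ for all $k\ge1$ and all finite $\kappa>1$.
\end{itemize}
\end{theo}
\begin{proof}
(i) Since $y^0=x^0$, the first $\lceil k/2\rceil$ iterations of Algorithm \ref{A} use at most $k$ calls. Apply Theorems \ref{tU}(i) and \ref{tL}.

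(ii) The upper bound in (i) holds for every $k$. With $\theta_j\equiv1$, each iteration uses one call, so Theorem \ref{tU}(ii) also gives $\mathcal R_k\le L\Gamma\exp(-k/\kappa)$. Conversely, if $\mathcal R_k\le\varepsilon$, then Theorem \ref{tL} forces $k^{1+\gamma}>c\kappa$ or $k^{1+\nu}\ge cL\Gamma/\varepsilon$.

(iii) Apply (i) with $\gamma$ so small that $q(1+\gamma)<1$, and with $\kappa=k^{1+\gamma}/c$. The proposed bound would decay faster than every power of $k$, which contradicts (i).
\end{proof}

\begin{rem}
Every kernel with $\Gamma_\nu(\omega)\le\Gamma$ has $\|\nabla^2\omega\|_\Omega\le\Gamma$, and $\nu>0$ is arbitrary in Theorem \ref{tL}. So no dimension-free estimate $\mathcal O(L\max_\Omega\|\nabla^2\omega\|_\Omega/k^{p})$ with $p>1$ holds for all $\mathcal C^\infty$ kernels. This does not conflict with \cite{HRX,HXBBM,YTT,Sc}, whose bounds involve other quantities.
\end{rem}

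\begin{rem}
For $\nu<1$, a very large dimension is unavoidable for scalar instances on the simplex. Such objectives are $L\Gamma$-smooth in $\|\cdot\|_1$, so Nesterov's method with the entropy \cite{N05} has error $\mathcal O(L\Gamma\log n/k^2)$. A lower bound of order $L\Gamma/k^{1+\nu}$ therefore needs $\log n$ to be at least of order $k^{1-\nu}$.
\end{rem}

\section{Conclusions}

For relatively smooth convex VOPs on compact convex sets, the class of kernels with $\nu$-H\"older Hessian has the optimal dimension-free rate $\Theta(L\Gamma/k^{1+\nu})$, $0<\nu\le1$. One contracting Bregman gradient method attains it for all $\nu$ and all ordering cones. The linear rate behaves differently: even with a Lipschitz Hessian, its dependence on $L/\mu$ cannot be reduced to a smaller power in dimension-free bounds with a prefactor $L\Gamma$ times a power of $L/\mu$.

These are worst-case statements over the class, and a particular kernel may allow faster methods. We have not determined whether the lower bound can be realized in dimension polynomial in $k$ on other feasible sets, or whether the loss $\gamma$ in Theorem \ref{tM}(ii) can be removed.

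\end{document}
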